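# Half the In-Degree Is the Threshold for Identifying the Causal Graph of Logistic Markov Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract**—Many estimators of causal graphs examine a few component processes at a time and use extra lags to compensate. We determine the worst-case limit of this approach for binary Markov time series. Consider logistic (kinetic Ising) updates with in-degree at most $\eta\ge10$ and no bound on weights or out-degrees. The least $k$ for which the joint laws of $k$ components always determine the graph lies between $\lfloor\eta/2\rfloor-1$ and $\lceil\eta/2\rceil+2$. The upper bound uses one lag, whereas the lower bound holds for the entire trajectories of any fixed components. It follows from a dichotomy for any two update rules with positive rational probabilities. Either a one-step statistic of order $k$ separates them, or some logistic feedback network lets one replace the other, at several nodes at once, without changing the law of any $k$ processes.

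## I. INTRODUCTION

Suppose that binary time series $\mathbf X_i$, $i\in\mathcal V$, evolve along an unknown directed graph. A learner is given the exact joint law of every group of $k$ of them, at all lags. We ask how large $k$ must be for these laws to determine the graph.

The question comes from Chatterjee, Rawat, Vishwanath and Sanghavi [1]. Their greedy algorithm evaluates entropies of small groups of processes, and uses a second lag to tell parents from other ancestors. When discussing simulations with logistic updates, they remark that pairs suffice for trees but that general graphs call for at least three processes. The value of $k$ matters because the tables to be estimated grow exponentially with it. It is also the number of channels that must be recorded simultaneously.

We show that for logistic updates of in-degree $\eta$, with unrestricted weights and out-degrees, the answer is $\eta/2+O(1)$. Below this threshold there are two series in which some nodes have disjoint parent sets, although every $k$ processes have exactly the same law. No number of samples or lags can help a method based on these laws. We also characterize the pairs of positive rational update rules that feedback can conceal in this way. The criterion involves a single time step.

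Sec. II states the problem and Sec. III fixes notation. Sec. IV describes the construction. Sec. V gives the results, which are proved in Secs. VI and VII.

### A. Related Work

The closest result is due to Quinn, Kiyavash and Coleman [2]. For unrestricted rules with $K$ parents besides the node itself, they show that directed informations of $K+1$ processes suffice and those of $K$ processes do not. Their example is a parity, which also obstructs greedy causation entropy [3]. A logistic node cannot hide like a parity, since it is correlated with at least one of its parents.

For kinetic Ising models, mean-field methods reconstruct weights from equal-time and delayed pair correlations [4], [5]. Dettmer, Nguyen and Berg [6] reconstruct them from snapshots using correlations of order up to three. For equilibrium Ising models pairs always determine the weights, and Jayakumar et al. [7] study the order that suffices for efficient computation. We know of no published identifiability lower bound for logistic time series that grows with the in-degree.

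Several of our tools are borrowed. The upper bound reweights the interaction screening identity of [8]. The factor $1/2$ is the one familiar from algebraic immunity [9], [10]. The duality between matching marginals and separating polynomials is used as in [11]. The controller draws on private circuits [12], the expansion into shares used in threshold implementations [13], private summation [14], and correlation immunity [15]. The additional difficulty here is that every node is noisy and the learner can see its errors, while the two laws must agree exactly at nearly optimal in-degree.

## II. PROBLEM SETTING

Let $X^t\in\{\pm1\}^{\mathcal V}$ be the stationary Markov chain with kernel
$$P(x^{t+1}\mid x^t)=\prod_{i\in\mathcal V}\frac{1+x_i^{t+1}f_i(x^t)}2 .$$
Each *rule* $f_i$ takes values in $(-1,1)$, so the stationary law is unique and has full support. The parent set $\mathrm{pa}(i)$ consists of the coordinates on which $f_i$ depends, possibly including $i$. A rule is *logistic* if $f_i=\tanh h_i$ for a *field*
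$$h_i(x)=\alpha_i+\sum_j\theta_{ji}x_j .$$
After recoding, the kernels simulated in [1] are of this form.

Two series on the same nodes are *$k$-equivalent* if $(X_B^t)_{t\in\mathbb Z}$ has the same law in both whenever $|B|\le k$. Let $k^*(\eta)$ be the least $k$ such that any two $k$-equivalent logistic series of in-degree at most $\eta$ have the same graph.

## III. PRELIMINARIES

Polynomials in signs are multilinear, and $\chi_A$ is the product of the variables in $A$. We use the following *subcube fact*. If $\chi_A$ is an inclusion-maximal monomial of a nonzero polynomial, then the polynomial stays nonzero after any fixing of the variables outside $A$. Indeed, the coefficient of $\chi_A$ is unchanged.

The $2\times2$ matrix $T_\rho$ flips a sign with probability $\rho<1/2$, and it acts on vectors coordinatewise. If $\mu$ is a positive law, meaning one with full support, then so is $\mu T_\rho^{-1}$ for small $\rho$.

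Two rules $f_0,f_1$ on $\{\pm1\}^n$ are *$k$-separable* if some polynomial $\Phi(u,y)$ of degree at most $k$ satisfies
$$\Phi(u,f_0(u))\le0\le\Phi(u,f_1(u))\quad\text{for all }u,\tag{1}$$
with at least one inequality strict.

A *circuit* is a layered acyclic network. Each non-input node is sampled by a rule from its parents, if any, in the preceding layer. A *test* $\tau$ consists of a set $J$ of inputs, real $2\times2$ matrices $K_l$ for $l\in J$, and a set $B$ of non-input nodes. Its *size* is $|J|+|B|$. With $K_l$ equal to the identity outside $J$, its *value* is
$$\tau(z)=\sum_{\hat z}\prod_lK_l(z_l,\hat z_l)\;\mathbb E[\chi_B\mid\text{input }\hat z].$$
A diagonal $K_l$ models reading an input. A general one also models an error in that input.

If the circuit has an output $U$, define $\tau(z,u)$ by replacing $\chi_B$ with $\chi_B\mathbf 1(U=u)$. Given signed measures $\nu_+,\nu_-$ of total mass one on the inputs, the *response* of $\tau$ is the matrix
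$$M(v,u)=\sum_z\nu_v(z)\tau(z,u).$$
If the empty test has diagonal response, that response is the identity.

## IV. CONSTRUCTION

Fix $k$ and two rules $f_0,f_1$. Put $m=\max(5,k+2)$ and $r=m-3$, so that $r\ge k-1$.

*Idea:* A change of rule at a node can be offset, in every marginal of order $k$, by a change in the law of its parents. We build a network that detects which rule is in force and supplies the matching law. Its computation must not reveal the rule, and neither may its errors.

The network has four kinds of parts.

- *Ring.* There are $2m$ blocks of $m$ inputs, indexed modulo $2m$. Let $H_a$ count the $+1$ entries in block $a$. The middle node $W_a$ has field $\beta(2H_a-2H_{a+1}+(-1)^a)$, and the output $U$ has field $\beta\sum_aW_a$. Each input reaches $U$ along two paths of opposite sign, so the effect of an error can cancel.
- *Wire.* A wire of height $0$ is a single input. A wire of height $s$ is a ring whose inputs are the outputs of disjoint wires of height $s-1$. The value of $\beta$ depends on the level.
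- *Core.* Here $n$ disjoint wires of height $r$ have outputs $U_1,\dots,U_n$. These feed a node $Y$ with rule $f_b$, where $b\in\{0,1\}$.
- *Controller.* This logistic circuit has in-degree at most two. It reads $R$ copies of the core and produces their next inputs.

Only the rules of the $R$ nodes $Y$ depend on $b$.

## V. MAIN RESULTS

### A. Assumptions

No node is hidden: the observed set may be any $k$ nodes, but it is fixed over time. Only in-degrees are restricted. Our examples have large out-degrees and large finite weights of both signs.

We do not impose Assumptions 1–4 of [1]. In particular, taking $B=\mathrm{pa}(i)$ in its Assumption 3 makes the two entropies there equal. As written, that assumption therefore excludes ancestors that are not parents.

### B. Theoretical Guarantees

**Theorem V.1.** *Let $k\ge1$, and let $f_0\ne f_1$ be rules on $\{\pm1\}^n$ with rational values.*

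*(a) Suppose they are $k$-separable. Consider any two series in which a node $i$ applies $f_0$ and $f_1$, respectively, to the same nodes $j_1,\dots,j_n$. Then some set of at most $k$ of the variables $X^t_{j_1},\dots,X^t_{j_n},X_i^{t+1}$ has different laws in the two series.*

*(b) Otherwise there are two $k$-equivalent series, indexed by $b\in\{0,1\}$, in which each of $R\ge1$ designated nodes applies $f_b$ to its own list of $n$ nodes. All other rules are logistic, are the same in both series, and have at most $\max(10,2k+4)$ parents.*

**Theorem V.2.** *For every $\eta\ge10$,*
$$\lfloor\eta/2\rfloor-1\;\le\;k^*(\eta)\;\le\;\lceil\eta/2\rceil+2 .$$
*More precisely, the following hold for logistic series of in-degree at most $\eta$.*

*(a) There are two $(\lfloor\eta/2\rfloor-2)$-equivalent series in which some node has disjoint nonempty parent sets.*

*(b) The laws of $(X_i^{t+1},X_A^t)$ with $|A|\le\lceil\eta/2\rceil+1$ determine all fields. Suppose these laws agree within total variation distance $\varepsilon$ for two series, both with $|\alpha_i|+\sum_j|\theta_{ji}|\le\gamma$ for all $i$. Then corresponding weights differ by at most $16\sqrt\eta\,e^{6\gamma}\varepsilon$.*

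**Remark V.3.** Fix $\eta$ and take disjoint copies of the example in Theorem V.2(a), choosing $b$ separately in each. This gives $2^{\Omega(p)}$ different graphs on $p$ nodes whose series are all $(\lfloor\eta/2\rfloor-2)$-equivalent. Weights and degrees do not grow with $p$. The mixing time is $O(\log p)$, by a union bound over the copies.

**Remark V.4.** Feedback is essential. Suppose the union of the graphs of two logistic series has no directed cycle or loop, and that they are $2$-equivalent. Let $i$ be the first node in a topological order with $h_i\ne h_i'$. The earlier nodes have the same joint law in both series. Equating the two expectations of $X_i^{t+1}(h_i'-h_i)(X^t)$ gives $\mathbb E[(\tanh h_i'-\tanh h_i)(h_i'-h_i)]=0$, which is impossible. So the series coincide.

We do not settle the additive constant, or the threshold under positive weights, bounded weights or bounded out-degree.

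## VI. PROOF OF THEOREM V.1

For (a), take expectations in (1). By full support, $\mathbb E\Phi$ differs between the two series, and hence so does the expectation of one of its monomials. The rest of this section proves (b).

### A. The Ring

Let $u(z)=\mathbb E[U\mid z]$, and let $z^l$ be $z$ with input $l$ flipped. For $s=\pm1$ define
$$d_{l,s}(z)=\mathbf 1(z_l=s)\,(u(z^l)-u(z)).$$
In the limit $\beta=\infty$, the vector $W=W(z)$ is deterministic. Then $u=\operatorname{sgn}S$, where $S=\sum_aW_a$ and $\operatorname{sgn}0=0$. Put $\Omega_v=\{z:vS(z)\ge4\}$ for $v=\pm1$.

**Lemma VI.1.** *Let $\beta=\infty$.*

*(i) The monomials of degree at most $r$ in $(z,W(z))$ are linearly independent on each $\Omega_v$.*

*(ii) The functions $d_{l,s}$ vanish on $\Omega_+\cup\Omega_-$, have mean zero under the uniform law, and are linearly independent.*

*Proof:* (i) Let $\Psi=\sum_Ac_A(W)\chi_A(z)$ be a nonzero polynomial of degree at most $r$. Choose $A_0$ maximal with $c_{A_0}\ne0$, and a maximal monomial $A_1$ of $c_{A_0}$. Then $|A_0|+|A_1|\le m-3$.

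We first choose $W$. Call $(-1)^a$ the default value of $W_a$. Suppose $q$ indices in $A_1$ have default $v$. At least $q+3$ indices outside $A_1$ have default $-v$. Set $q+2$ of them to $v$, and leave the other indices outside $A_1$ at their defaults. By the subcube fact we can choose the values on $A_1$ so that $c_{A_0}(W)\ne0$.

This $W$ is not constant, and $v\sum_aW_a\ge2(q+2)-2q=4$. For each sign, at most $|A_1|+2$ entries of that sign differ from their default.

We next realize $W$ on a subcube of inputs. Orient the edge between blocks $a$ and $a+1$ towards $a$ if $W_a=1$, and towards $a+1$ otherwise. Give it cost $e=0$ if $W_a$ is at its default, and $e=1$ otherwise. Then $W(z)=W$ exactly when $H_{\rm head}\ge H_{\rm tail}+e$ on every edge. The orientation is acyclic because $W$ is not constant.

Let $n_a$ count the elements of $A_0$ in block $a$. Put $L_a=0$ if no edge enters $a$. Otherwise let $L_a$ be the maximum of $L_{\rm tail}+n_{\rm tail}+e$ over entering edges. All edges of a directed path carry the same sign of $W$, so
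$$L_a+n_a\le|A_0|+|A_1|+2\le m .$$
We may therefore fix the inputs outside $A_0$ so that exactly $L_a$ of those in block $a$ equal $+1$. Every choice of the inputs in $A_0$ now gives $W(z)=W$. By the subcube fact, one choice gives $\Psi\ne0$, at a point of $\Omega_v$.

(ii) Flipping an input can change only two middle nodes, and only in opposite directions. Thus $S$ changes by at most $2$, which proves the first claim. Reflecting the ring about the block containing $l$ fixes that block and negates $S$. It therefore negates $d_{l,s}$, which proves the second.

Suppose $\sum c_{l,s}d_{l,s}=0$ and fix $a$. Let $e\in\{0,1\}$ be such that $W_a=-1$ exactly when $H_{a+1}\ge H_a+e$. For $j\in\{2,3\}$ consider the inputs with
$$(H_a,H_{a+1},H_{a+2},\dots,H_{a-1})=(j,\;j+e,\;0,m,\dots,0,m).$$
Here $S=0$. Since $m\ge5$, all neighbouring counts other than $H_a,H_{a+1}$ differ by at least two. So a flip changes $u$ only if it raises $H_a$ or lowers $H_{a+1}$, and then $u$ becomes $1$. Hence
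$$\sum_{l\in\text{block }a,\ z_l=-1}c_{l,-}\;+\sum_{l\in\text{block }a+1,\ z_l=1}c_{l,+}=0 .$$
Both blocks contain both signs. Swapping entries shows that $c_{l,-}$ is a constant $c$ on block $a$, and that $c_{l,+}$ is a constant $c'$ on block $a+1$. Then $(m-j)c+(j+e)c'=0$ for $j=2,3$, so $c=c'=0$. ∎

**Lemma VI.2.** *For each $\delta\in(0,1/2)$ there are a finite $\beta$ with $e^{2\beta}\in\mathbb Q$ and rational signed measures $\nu_\pm$ of mass one such that:*

1. *$(1-\delta)\nu_v+\delta\nu_{-v}$ is positive for both $v$;*
2. *every test of size at most $r$ with diagonal matrices has diagonal response;*
3. *every test of size one has diagonal response.*

*Proof:* For a set $A$ of at most $r$ input and middle nodes, let $g_{A,v}(z)=\mathbb E[\chi_A\mathbf 1(U=-v)\mid z]$. For the tests in 2 and 3, $\tau(\cdot,-v)$ is a linear combination of the $g_{A,v}$ and the $d_{l,s}$. So we need $\nu_v$ to annihilate these functions.

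First let $\beta=\infty$. Then $g_{A,v}$ equals $\chi_A$ on $\Omega_{-v}$ and vanishes on $\Omega_v$. By Lemma VI.1, the $g_{A,v}$ and $d_{l,s}$ together are linearly independent for each $v$. Let $\pi$ be uniform on all inputs and $\pi_v$ uniform on $\Omega_v$. By Lemma VI.1(i), some rational signed measure $\sigma_v$ on $\Omega_{-v}$ satisfies $\sigma_v(g_{A,v})=-\pi(g_{A,v})$ for all $A$. The measure
$$\pi_v+\epsilon(\pi+\sigma_v)$$
annihilates all the required functions.

For small rational $\epsilon>0$, the normalized measures satisfy 1. Indeed, both are positive outside $\Omega_+\cup\Omega_-$, and the terms $\pi_\pm$ dominate inside.

Now take $\beta$ large with $e^{2\beta}$ rational. Project each measure orthogonally onto the annihilator of its functions at this $\beta$, and normalize. The result is rational. Linear independence in the limit makes the change tend to zero as $\beta\to\infty$, so 1 persists. ∎

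### B. The Core

**Lemma VI.3.** *If $f_0,f_1$ are not $k$-separable, there are a core with rational transition probabilities and positive rational input laws $\lambda_0,\lambda_1$ with the following property. For every test of size at most $k$, its mean value under input law $\lambda_b$ and rule $f_b$ does not depend on $b$.*

*Proof:* Stiemke's lemma [16] says that a real matrix either has a strictly positive null vector or has a nonzero nonnegative vector in its row space. Apply it to the matrix with entries $(2b-1)\chi(u,f_b(u))$, whose rows are the monomials $\chi$ of degree at most $k$ and whose columns are the pairs $(b,u)$.

The second alternative is (1). We thus obtain positive laws $\mu_0,\mu_1$ of $(U_1,\dots,U_n)$ under which any $k$ of $U_1,\dots,U_n,Y$ have the same law for both $b$. They can be taken rational because the matrix is rational.

Lift a positive law $\mu$ through one level of rings to $\sum_u\mu(u)\bigotimes_j\nu_{u_j}$. Choose $\delta$ so that $\mu T_\delta^{-1}$ is positive. Then the lift is a positive law by property 1. Starting from $\mu_0,\mu_1$, do this $r$ times, with the same rings for both. This defines the core and $\lambda_0,\lambda_1$. It also equips each wire with signed measures $\nu_\pm$, obtained by lifting the two point masses.

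We claim that on a wire of height $s\le r$, every test of size at most $s$ has diagonal response. This is clear for $s=0$. For the induction, the responses of the subwires serve as the matrices $K_l$ of a test on the final ring. If the whole test lies in one subwire, the ring sees a test of size at most one, and property 3 applies. Otherwise each subwire carries a test of size at most $s-1$. All the $K_l$ are then diagonal, and property 2 applies.

Consider a test of size at most $k$ on the core. If it lies wholly in wire $j$, its mean value depends only on the law of $U_j$ under $\mu_b$. Otherwise each wire carries size at most $k-1\le r$ and has a diagonal response $M_j$. The mean value is then the expectation under $(\mu_b,f_b)$ of $\prod_jM_j(U_j,U_j)$, multiplied by $Y$ if $Y$ is tested. This function involves at most $k$ variables. In both cases the result does not depend on $b$. ∎

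### C. What the Controller Computes

Fix a rational $\rho>0$ such that both $\tilde\lambda_b=\lambda_bT_\rho^{-1}$ are positive. A *reading* of a core is the vector of all its nodes, including its inputs, passed through $T_{1/4}$.

**Lemma VI.4.** *There are $R$ and a rational Markov kernel $Q$, from readings of $R$ cores to new inputs for them, with the following property. Let $C$ be a set of at most $k$ cores, and fix their readings arbitrarily. Fix the inputs of the other cores arbitrarily, run these independently with rule $f_b$, and read them. Then $Q$ gives the cores in $C$ independent new inputs with law $\tilde\lambda_b$.*

*Proof:* We define $Q$ in three steps.

*Step 1: one bit per core.* Choose $u^*$ with $f_0(u^*)\ne f_1(u^*)$. For a core with input $z$ and $\mathbf U=(U_1,\dots,U_n)$, put
$$g=\frac{\mathbf 1(\mathbf U=u^*)}{\Pr(\mathbf U=u^*\mid z)}\cdot\frac{Y-f_0(u^*)}{f_1(u^*)-f_0(u^*)} .$$
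Then $\mathbb E[g\mid z]=b$. The function $\tilde g=T_{1/4}^{-1}g$ of the reading has the same conditional mean. For a small rational $\kappa>0$, draw $\xi\in\{0,1\}$ with mean $\frac12+\kappa\tilde g$. The bits of the cores outside $C$ are independent with mean $a_b=\frac12+b\kappa$.

*Step 2: an estimate of $b$.* By Hermite interpolation, some polynomial $\phi$ of degree at most $2k+1$ has $\phi(a_b)=2b-1$ and vanishing first $k$ derivatives at both $a_b$. Let $P$ be the symmetric multilinear polynomial in $2k+1$ variables with $P(a,\dots,a)=\phi(a)$. Its mixed derivatives of orders $1$ to $k$ vanish at $(a_b,\dots,a_b)$. Hence $P$, applied to $2k+1$ of the bits, has mean $2b-1$ whatever the bits from $C$ are.

Take $R=(2k+1)\ell$ with $\ell$ odd, and split the cores into $\ell$ groups of equal size. From each group draw a bit with mean $\frac12+\kappa'P$, for a small fixed rational $\kappa'>0$. Let $\hat b$ be their majority. Then $\Pr(\hat b\ne b)$ is a number $\delta$ that depends on neither $b$ nor the fixed data. By Hoeffding's inequality, $\delta\le e^{-\Omega(R)}$.

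*Step 3: new inputs.* Put $\epsilon=\delta/(1-2\delta)$ and $\psi_b=\tilde\lambda_{1-b}/\tilde\lambda_b-1$. Define
$$\Lambda_b(z^{(1)},\dots,z^{(R)})=\prod_c\tilde\lambda_b(z^{(c)})\,\Big(1-\epsilon\sum_{1\le|A|\le k}\ \prod_{c\in A}\psi_b(z^{(c)})\Big).$$
The sum is $O(R^k)$, so $\Lambda_b$ is positive for large $R$. Since $\tilde\lambda_b(\psi_b)=0$, it has mass one, and its marginal on $C$ is
$$(1+\epsilon)\tilde\lambda_b^{\otimes C}-\epsilon\tilde\lambda_{1-b}^{\otimes C}.$$
Draw the new inputs from $\Lambda_{\hat b}$. Their law is $(1-\delta)\Lambda_b+\delta\Lambda_{1-b}$. By the choice of $\epsilon$, its marginal on $C$ is $\tilde\lambda_b^{\otimes C}$. ∎

### D. Building the Controller

**Lemma VI.5.** *For every $P:\{\pm1\}^N\to(0,1)$, some logistic circuit of in-degree at most two outputs $+1$ with probability exactly $P(x)$. Its inputs may lie in prescribed layers, and its output in any sufficiently late layer.*

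*Proof:* Take $2^N$ parentless nodes that equal $+1$ with probabilities $q=(q_x)$. Using AND, OR, NOT and copy nodes, select the one indexed by the input. Copy nodes adjust the layers. Replace the Boolean nodes by logistic ones with large weights. The vector $\Gamma(q)$ of output probabilities is continuous in $q$, and $\|\Gamma(q)-q\|_\infty\le\epsilon$ uniformly, with $\epsilon$ as small as we wish.

The map $q\mapsto P+q-\Gamma(q)$ sends the box of radius $\epsilon$ around $P$ into itself. Brouwer's theorem gives a fixed point, where $\Gamma(q)=P$. ∎

Call such a circuit a *gate*. Let $G$ be a sign-valued function of earlier nodes. A *splitter* for $G$ consists of $k$ fair parentless nodes and a gate. The gate outputs their product times $G$, flipped with a prescribed probability in $(0,1)$. These $k+1$ signs are the *shares*. They are uniform given their product, which is a noisy copy of $G$.

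The controller starts with splitters called *encoders*. Each core node has one, with flip probability $1/4$, so the products of shares form readings of the cores.

Further encoders, with $G=1$, supply independent coins. Let $N\ge2$ be a common denominator of the entries of $Q$. Among coins with success probabilities $1/N,1/(N-1),\dots,1/2$, the position of the first success, or $N$ if there is none, is uniform modulo $N$. Form $k+1$ such *seeds*, and let $\omega$ be their sum modulo $N$. There is a deterministic function $z$ of the readings and $\omega$ that realizes $Q$ when $\omega$ is uniform.

Over $\mathbb F_2$, each coordinate $z_l$ is a multilinear polynomial in the encoded bits, and each encoded bit is the sum of its shares. Expanding, and returning to signs, gives
$$z_l=\prod_qG_{l,q},$$
where each $G_{l,q}$ reads at most one share of each encoder.

For each $l$ we build a separate *multiplier*. It has a splitter for each $G_{l,q}$, followed by $k+1$ *collectors*. Collector $j$ is a gate that multiplies the $j$th shares of these splitters. A final gate multiplies the collectors and outputs $\hat z_l$. Every gate flips its result independently. We choose the flip probabilities so that, overall, $\hat z_l$ is $z_l$ passed through $T_\rho$.

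**Lemma VI.6.** *Mark at most $k$ of the splitters, collectors and final gate of multiplier $l$. Given all encoders, the joint law of $\hat z_l$ and all nodes in the marked parts depends only on $z_l$ and on the shares read by the marked splitters.*

*Proof:* Arrange the shares of the unmarked splitters as the rows of a matrix, with one column per collector. The marked parts and $\hat z_l$ depend on this matrix only through the entries of the marked columns and the products of the unmarked columns.

A monomial in the entries has nonzero mean only if it consists of whole rows. Some column is unmarked, and a monomial in the listed quantities contains all or none of that column. So a nonconstant such monomial has nonzero mean only if it is the product of all entries. That mean is a constant times
$$\prod_{q\text{ unmarked}}G_{l,q}=z_l\prod_{q\text{ marked}}G_{l,q}.$$
Thus the law of the listed quantities depends only on the stated data. The marked parts and $\hat z_l$ are generated from them, the shares read by marked splitters, and independent randomness. ∎

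### E. Closing the Loop

Place the core inputs in layer $0$ and all outputs $\hat z_l$ in a common last layer $L$, and identify these two layers. This defines a time series for each $b$. All rules other than those of the nodes $Y$ are logistic, have at most $2m$ parents, and do not depend on $b$.

Group the variables $X_i^t$ by the value of $t-\text{layer}(i)$ modulo $L$. The $L$ groups evolve independently and are time shifts of one another in law. It suffices to treat one group. It is a sequence of *rounds*, in each of which the controller reads the previous cores and the cores then run on the new inputs $\hat z$.

Fix a set $B$ of at most $k$ nodes. Mark each encoder, splitter, collector and final gate that meets $B$, counting core inputs as parts of final gates. Define:

- $I$, the core nodes whose encoders are marked;
- $J$, the core inputs whose multipliers have a marked part;
- $B'$, the non-input core nodes in $B$.

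Then $|I|+|J|+|B'|\le k$. Let $C$ be the set of cores meeting $I\cup J\cup B'$.

Let $\mathsf S_t$ record, in round $t$, the marked encoders and all shares read by marked splitters. Let $\mathsf V_t$ record the nodes of $B$ in multipliers, together with $I\cup B'$. These records include all of $B$. Write $\mathcal H$ for the records of all earlier rounds. We compute the conditional law of $(\mathsf S_t,\mathsf V_t)$ in three steps.

*The law of $\mathsf S_t$.* The marked encoders are generated from the previous values on $I$, which belong to $\mathsf V_{t-1}$. At most $k$ shares of any other encoder are recorded. They are uniform, and independent of $\mathcal H$, the marked encoders and all encoded bits. So the law of $\mathsf S_t$ given $\mathcal H$ depends only on $\mathsf V_{t-1}$, and not on $b$.

*The law of $z$.* Condition on everything up to the core inputs of round $t-1$. Condition also on the cores of $C$ in that round, on their readings, and on $\mathsf S_t$. This determines $\mathcal H$. The other cores have unmarked encoders, so they run and are read as in Lemma VI.4. Some seed has no marked encoder, so $\omega$ remains uniform and independent of the readings. Hence, given $(\mathcal H,\mathsf S_t)$, the parts of $z$ belonging to the cores in $C$ are independent with law $\tilde\lambda_b$.

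*The law of $\mathsf V_t$.* Take a monomial in $\mathsf V_t$, and let $\chi^{(l)}$ be its factor in multiplier $l$, including $\hat z_l$ if it occurs. The multipliers are independent given the encoders. For fixed $\mathsf S_t$, Lemma VI.6 shows that
$$K_l'(z_l,s)=\mathbb E[\chi^{(l)}\mathbf 1(\hat z_l=s)\mid\text{encoders}]$$
is a well-defined $2\times2$ matrix. It does not depend on $b$, and it equals $T_\rho$ unless $l\in I\cup J$.

The conditional mean of the monomial therefore factors over the cores in $C$. Since $\tilde\lambda_b=\lambda_bT_\rho^{-1}$, each factor is the mean under $\lambda_b$ of a test with matrices $K_l=T_\rho^{-1}K_l'$. This test has size at most $k$. By Lemma VI.3, its mean does not depend on $b$.

Thus $(\mathsf S_t,\mathsf V_t)$ is a stationary Markov chain whose kernel is the same for both $b$. The kernel is positive, since the records are values of nodes with positive rules. The two chains therefore have the same law, and the two series are $k$-equivalent. ∎

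## VII. PROOF OF THEOREM V.2

*Part (a).* Put $m=\lfloor\eta/2\rfloor$ and $k=m-2$. For $u,u'\in\{\pm1\}^{2m-1}$ let
$$f_0(u,u')=\tanh\Big(\beta\sum_ju_j\Big),\qquad f_1(u,u')=\tanh\Big(\beta\sum_ju'_j\Big).$$
Let $\mathcal A_b$ map a signed measure of $(u,u')$ to the moments of degree at most $k$ of $(u,u',Y)$ under rule $f_b$. Let $E$ be the set on which $u$ and $u'$ have the same majority.

At $\beta=\infty$, the maps $\mathcal A_0$ and $\mathcal A_1$ agree on measures supported on $E$. This common restriction is onto. Otherwise some nonzero polynomial $\phi+y\psi$ of degree at most $k$ would vanish on $E$, with $y$ the common majority. For each $v=\pm1$, the set where both majorities equal $v$ contains a subcube in any $k$ directions. The subcube fact gives $\phi+v\psi=0$ for both $v$, a contradiction.

Let $\mu_0$ be the uniform law on $E$, mixed with weight $\epsilon$ of the uniform law on all inputs. Then $(\mathcal A_0-\mathcal A_1)\mu_0\to0$ as $\epsilon\to0$ and $\beta\to\infty$. By surjectivity in the limit, there is a signed measure $\sigma\to0$ on $E$ with $\mathcal A_1\sigma=(\mathcal A_0-\mathcal A_1)\mu_0$.

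For small $\epsilon$ and large $\beta$ with $e^{2\beta}\in\mathbb Q$, the measure $\mu_1=\mu_0+\sigma$ is a positive law with $\mathcal A_0\mu_0=\mathcal A_1\mu_1$. Hence no polynomial satisfies (1). Theorem V.1(b) gives two $k$-equivalent logistic series of in-degree at most $2m\le\eta$. The two parent sets of each node $Y$ are disjoint.

*Part (b).* Fix a node $i$, with fields $h$ and $h'$ in the two series. Write $h=h_1+h_2$, where each part contains at most $\lceil\eta/2\rceil$ of the weights and $h_1$ contains the bias. Put $D=h'-h$ and
$$\Phi(x,y)=D(x)\Big(\mathbf 1(y=1)e^{-2h_2(x)}-\mathbf 1(y=-1)e^{2h_1(x)}\Big).$$
After expanding $D$, every term involves $y$ and at most $\lceil\eta/2\rceil+1$ coordinates of $x$. Evaluating at $(X^t,X_i^{t+1})$ and conditioning on $X^t$ gives
$$\mathbb E\Phi=0,\qquad\mathbb E'\Phi=\mathbb E'\Big[\frac{e^{h_1-h_2}}{\cosh h'}\,D\sinh D\Big].\tag{2}$$
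If the stated laws agree, these two expectations are equal. Full support then forces $D=0$.

For the quantitative claim, write $D=d_0+\sum_jd_jx_j$ and $s^2=\mathbb E'D^2$. Given $X^{t-1}$, the coordinates of $X^t$ are independent with variances at least $e^{-2\gamma}$. Hence $\sum_jd_j^2\le e^{2\gamma}s^2$. At most $2\eta$ of the $d_j$ are nonzero, and $|d_0|\le s+\sum_j|d_j|$. Therefore
$$|d_0|+\sum_j|d_j|\le4\sqrt\eta\,e^\gamma s .$$
Each coefficient multiplies two terms of $\Phi$ that are bounded by $e^{2\gamma}$. By (2),
$$e^{-2\gamma}s^2\le\mathbb E'\Phi-\mathbb E\Phi\le16\sqrt\eta\,e^{3\gamma}\varepsilon s .$$
It follows that $|d_j|\le e^\gamma s\le16\sqrt\eta\,e^{6\gamma}\varepsilon$. ∎
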